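# PERTURBED PROXIMAL POINT ALGORITHM WITH NONQUADRATIC KERNEL: ADMISSIBLE ERRORS AND REGULARITY OF THE KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a maximal monotone operator with a zero on a real Hilbert space $H$. M. Brohe and P. Tossings proved weak convergence of a perturbed proximal point algorithm with summable errors. Their parameters stay away from zero, and their kernel is strongly convex with a Lipschitz and weakly continuous gradient.

In this framework we define, for $0\le\gamma\le1$, an explicit class $\mathcal E_\gamma$ of error sequences. The class $\mathcal E_0$ consists of the summable sequences, and the other classes are strictly larger. We prove weak convergence for errors in $\mathcal E_\gamma$ if the Hessian of the kernel is $\gamma$-Hölder continuous; no Hessian is needed for $\gamma=0$. The assumption on the perturbation is also weakened.

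Conversely, take any error sequence outside $\mathcal E_\gamma$ that lies in a closed subspace of infinite codimension. We construct a kernel of the same regularity, one unperturbed operator, parameters $\lambda_n\ge1$ and a starting point for which the iterates are unbounded.

*Mathematics Subject Classification:* 47H05, 47J25, 65K10.

*Key words:* proximal point algorithm, Bregman distance, nonsummable errors, variational convergence, maximal function.

## 1. Introduction and preliminaries

Throughout, $T$ is a maximal monotone operator on a real Hilbert space $H$, and we consider the problem

$$\text{(P)}\qquad\text{find } \bar x\in H \text{ with } 0\in T\bar x .$$

R. T. Rockafellar [10] solved (P) by iterating the resolvents $J^T_\lambda=(I+\lambda T)^{-1}$, and allowed errors $e_n$ with $\sum\|e_n\|<+\infty$. P. Tossings [14] replaced $T$ at step $n$ by an approximation $T^n$, measured by the variational metric

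$$\delta_{\lambda,\rho}(T^n,T)=\sup_{\|x\|\le\rho}\|J^{T^n}_\lambda x-J^T_\lambda x\|.$$

J. Eckstein [5] replaced the identity in the resolvent by the gradient of a convex function $h$, the kernel.

M. Brohe and P. Tossings [3] combined these features in the rule

$$\text{(PPRh)}\qquad \nabla h(x_{n-1})-\nabla h(u_n)\in\lambda_nT^nu_n,\qquad x_n=u_n+e_n,\qquad n\in\mathbb N^*.$$

Their main result [3, Theorem 19] concerns a strongly convex kernel with a Lipschitz and weakly continuous gradient. It gives weak convergence to a solution of (P), provided that one exists, that $(\lambda_n)$ has a suitable positive lower bound and that, for some $\underline\lambda>0$,

$$\sum_n\|e_n\|<+\infty,\qquad \sum_n\lambda_n\delta_{\underline\lambda,\rho}(T^n,T)<+\infty\quad\text{for all }\rho\ge0. \tag{1}$$

Other work has considerably enlarged the class of kernels [2, 4, 6, 11, 16]. Where errors are allowed, they are controlled by summable tolerances [6, 16], or by a relative test followed by a correction step [11]. For the quadratic kernel, merely bounded errors have been studied in [17] and, with Tikhonov regularization, in [9]. There one obtains approximate solutions.

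We ask which individual error sequences can be allowed in (PPRh) without losing convergence. The answer depends on the regularity of the kernel. Split the errors into a summable part and vectors $b_{m,n}$ that are added at step $m$ and subtracted at a later step $n$. For kernels with a $\gamma$-Hölder Hessian, the relevant condition is

$$\sum_n\Big(\sum_{m<n}(n-m)^\gamma\|b_{m,n}\|\Big)^{2/(2-\gamma)}<+\infty .$$

Theorem 7 proves that this condition is sufficient. It contains [3, Theorem 19] and relaxes the second condition in (1). Theorem 11 proves that the condition is necessary for convergence with all such kernels, operators and parameters, whenever the errors lie in a closed subspace of infinite codimension. For instance, in infinite dimension, the errors $(-1)^nn^{-\beta}u$ with $u\ne0$ are admissible in this sense exactly when $\beta>1-\gamma/2$.

Section 2 introduces the classes of errors and describes them by duality. Sections 3 and 4 treat sufficiency and necessity. The technical part of the construction is in the appendix.

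Several ideas come from elsewhere. Necessary and sufficient conditions on individual noise sequences, including a decomposition condition, were obtained for stochastic approximation by I.-J. Wang, E. K. P. Chong and S. R. Kulkarni [15]. Subtracting past errors is the error feedback technique; see [13]. The use of the Brézis–Haraux function to measure a perturbation is taken from H. Attouch, A. Cabot and M.-O. Czarnecki [1], who obtained ergodic convergence in continuous time. Our duality argument uses pointwise gradients in the manner of P. Hajłasz [7], and Lemma 14 uses the smoothing at a variable scale that is classical in extension theory [12]. To our knowledge, the dependence of the admissible errors on the Hölder exponent of the kernel has not been determined before.

## 2. Kernels and classes of errors

### 2.1. Kernels

**Convention.** *$S$ is a nonempty open convex subset of $H$. A* kernel *is a differentiable function $h:S\to\mathbb R$, strongly convex with constant $\alpha>0$, whose gradient is $M$-Lipschitz and sequentially weakly continuous on $S$. The operators $T$ and $T^n$ are maximal monotone, with domains in $S$. Sequences generated by* (PPRh) *are understood to lie in $S$. Finally,*

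$$0\le\gamma\le1,\qquad p=\frac2{2-\gamma}\in[1,2].$$

For $\gamma>0$, the conjugate exponent of $p$ is $2/\gamma$.

**Definition 1.** *Every kernel is* of order $0$. *A kernel is* of order $\gamma>0$ *if it is twice Fréchet differentiable and there is $L$ such that*

$$\|\nabla^2h(x)-\nabla^2h(y)\|\le L\|x-y\|^\gamma,\qquad x,y\in S.$$

The Bregman distance $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ satisfies

$$D_h(x,y)\ge\frac\alpha2\|x-y\|^2, \tag{2}$$

$$D_h(z,u)=D_h(z,x)-D_h(u,x)+\langle\nabla h(u)-\nabla h(x),u-z\rangle . \tag{3}$$

### 2.2. Errors with delayed compensation

**Definition 2.** *A sequence $e=(e_n)_{n\ge1}$ in $H$ belongs to $\mathcal E_\gamma$ if there are vectors $a_n$ and $b_{m,n}$, $1\le m<n$, such that*

$$e_n=a_n+\sum_{l>n}b_{n,l}-\sum_{m<n}b_{m,n}, \tag{4}$$

*where*

$$\sum_n\|a_n\|<+\infty,\qquad \sum_nB_n^p<+\infty,\qquad B_n=\sum_{m<n}(n-m)^\gamma\|b_{m,n}\|.$$

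The series in (4) converges absolutely by Hölder's inequality, since $\|b_{n,l}\|\le(l-n)^{-\gamma}B_l$. Every $\mathcal E_\gamma$ contains $\ell^1(H)$, and $\mathcal E_0=\ell^1(H)$.

**Definition 3.** *A* test sequence of order $\gamma$ *is a finitely supported sequence $(y_n)_{n\ge1}$ in $H$ with $\|y_n\|\le1$ such that, if $\gamma>0$, there are numbers $d_j\ge0$ with $\sum d_j^2\le1$ and*

$$\|y_n-y_m\|\le\Big(\sum_{j=m+1}^nd_j\Big)^\gamma,\qquad m<n.$$

*We write $\theta^\gamma_N(e)$ for the supremum of $|\sum_n\langle e_n,y_n\rangle|$ over the test sequences of order $\gamma$ that vanish for $n<N$.*

**Proposition 4.** *If $e\in\mathcal E_\gamma$, the numbers $\theta_N^\gamma(e)$ are finite and tend to zero. Otherwise, they are all infinite.*

*Proof.* For $\gamma=0$ we have $\theta_N^0(e)=\sum_{n\ge N}\|e_n\|$, so let $\gamma>0$. For a nonnegative sequence $d$, let $(\mathcal Md)_n$ be the supremum of the averages of $d$ over the finite intervals of $\mathbb N^*$ that contain $n$. The Hardy–Littlewood theorem [8] states that $\|\mathcal Md\|_{\ell^2}\le C\|d\|_{\ell^2}$, with an absolute constant $C$.

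Suppose that $e\in\mathcal E_\gamma$, and let $y$ be a test sequence vanishing for $n<N$. By (4),

$$\sum_n\langle e_n,y_n\rangle=\sum_{n\ge N}\langle a_n,y_n\rangle+\sum_{n\ge N}\sum_{m<n}\langle b_{m,n},y_m-y_n\rangle .$$

Since $\|y_m-y_n\|\le(n-m)^\gamma(\mathcal Md)_n^\gamma$, Hölder's inequality gives

$$\theta_N^\gamma(e)\le\sum_{n\ge N}\|a_n\|+C^\gamma\Big(\sum_{n\ge N}B_n^p\Big)^{1/p}.$$

This proves the first assertion.

Now suppose that $\theta^\gamma_N(e)<+\infty$ for some $N$. For a finitely supported $y$ vanishing for $n<N$, put

$$G_1=0,\qquad G_n=\max_{m<n}\frac{\|y_n-y_m\|}{(n-m)^\gamma},\qquad \zeta_n=G_n^{1/\gamma}.$$

As $\zeta_n=O(1/n)$, we have $\zeta\in\ell^2$. Assume that $\max\|y_n\|\le1$ and $\|\zeta\|_{\ell^2}\le1$. Fix $m<n$ and let $k=n-m$. For $n<j\le n+k$,

$$\|y_n-y_m\|\le\|y_j-y_n\|+\|y_j-y_m\|\le2(2k)^\gamma G_j .$$

Raise this to the power $1/\gamma$ and average over $j$. The interval $]m,n+k]$ has $2k$ elements and contains every $i\in\,]m,n]$. Therefore

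$$\|y_n-y_m\|^{1/\gamma}\le2^{1+1/\gamma}\sum_{j=n+1}^{n+k}\zeta_j\le2^{2+1/\gamma}\sum_{i=m+1}^n(\mathcal M\zeta)_i .$$

By the maximal theorem, a fixed multiple of $y$ is a test sequence.

It follows that $y\mapsto\sum\langle e_n,y_n\rangle$ is bounded for the norm induced by the linear embedding

$$y\longmapsto\Big(y,\ \big((n-m)^{-\gamma}(y_m-y_n)\big)_{m<n}\Big)\in c_0(H)\times\mathcal Y .$$

Here $\mathcal Y$ is the $\ell^{2/\gamma}$-sum, over $n\ge2$, of the spaces $H^{n-1}$ with the maximum norm. Its dual is the $\ell^p$-sum of the spaces $H^{n-1}$ with the sum norm. The Hahn–Banach theorem thus provides $a_n$ and $b_{m,n}$, satisfying the summability conditions of Definition 2, with

$$\sum_n\langle e_n,y_n\rangle=\sum_n\langle a_n,y_n\rangle+\sum_n\sum_{m<n}\langle b_{m,n},y_m-y_n\rangle .$$

Sequences $y$ with one nonzero term give (4) for $n\ge N$. We obtain (4) for $n<N$ by changing finitely many $a_n$. □

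**Corollary 5.** *Let $e\in\mathcal E_\gamma$.*

(i) *We have $\sum\|e_n\|^p<+\infty$, and hence $\sum\|e_n\|^2<+\infty$.*

(ii) *Let $\gamma>0$, $K>0$ and $d_j\ge0$ with $\sum_{N<j\le N'}d_j^2\le1$. Suppose that $y_N,\dots,y_{N'}$ satisfy $\|y_n\|\le K$ and $\|y_n-y_m\|\le K(\sum_{j=m+1}^nd_j)^\gamma$ for $N\le m<n\le N'$. Then*

$$\Big|\sum_{n=N}^{N'}\langle e_n,y_n\rangle\Big|\le2K\theta^\gamma_N(e).$$

*Proof.* (i) We may assume $\gamma>0$. If $y$ is finitely supported and $\sum\|y_n\|^{2/\gamma}\le1$, then $y/4$ is a test sequence, with $d_j=\frac12(\|y_j\|^{1/\gamma}+\|y_{j-1}\|^{1/\gamma})$ for $j\ge2$. So $\|e\|_{\ell^p}\le4\theta_1^\gamma(e)$.

(ii) Set $d_N=d_{N'+1}=1$, and extend $y$ and $d$ by zero. Then $y/(2K)$ is a test sequence, with the numbers $d_j/2$. □

**Remark 6.**

- For $u\ne0$ and $\beta>0$, the sequence $e_n=(-1)^nn^{-\beta}u$ belongs to $\mathcal E_\gamma$ if and only if $\beta>1-\gamma/2$. Necessity follows from Corollary 5 (i). For sufficiency, take $b_{2j-1,2j}=e_{2j-1}$ and $a_{2j}=e_{2j-1}+e_{2j}$, all other terms being zero.
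- Suppose that $x_n$ is obtained by rounding $u_n-r_{n-k}$, where $r_n$ is the rounding error of step $n$, the delay $k\ge1$ is fixed and $r_n=0$ for $n\le0$. Then $e_n=r_n-r_{n-k}$, which belongs to $\mathcal E_\gamma$ as soon as $\sum\|r_n\|^p<+\infty$.
- Suppose that, on the $j$-th of consecutive blocks of steps, the error equals $v_j$ for $k_j$ steps and then $-v_j$ for $k_j$ steps. Then $e\in\mathcal E_\gamma$ if $\sum_jk_j^{1+\gamma p}\|v_j\|^p<+\infty$.

## 3. Convergence of the perturbed algorithm

The Brézis–Haraux function of $T^n$ is

$$\mathcal G_n(z,w)=\sup\{\langle z-x,v-w\rangle: v\in T^nx\}.$$

It is nonnegative and vanishes when $w\in T^nz$; see [1].

**Theorem 7.** *Let $h$ be a kernel of order $\gamma$. Suppose that* (P) *is solvable and that*

(i) $\inf_n\lambda_n>0$;

(ii) $(e_n)\in\mathcal E_\gamma$;

(iii) *every point of the graph of $T$ is the strong limit of a sequence whose $n$-th term lies in the graph of $T^n$;*

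(iv) *for every solution $z$ of* (P)*, there are $z_n,w_n\in H$ with*

$$\sum_n\|z_n-z\|^2<+\infty,\qquad(\lambda_nw_n)\in\mathcal E_1,\qquad\sum_n\lambda_n\mathcal G_n(z_n,w_n)<+\infty .$$

*Then every sequence $(x_n)$ generated by* (PPRh) *converges weakly to a solution of* (P)*, and*

$$\sum_n\|x_n-x_{n-1}\|^2<+\infty .$$

*Proof.* Fix a solution $z$, and put

$$V_n=D_h(z,x_n),\qquad r_n=\|u_n-x_{n-1}\|,\qquad c_n=z_n-z,\qquad f_n=\lambda_nw_n,$$

$$g_n=\nabla h(x_{n-1})-\nabla h(u_n),\qquad\eta_n=\nabla h(x_n)-\nabla h(u_n).$$

The proof has five parts.

$\boxed1$ *An estimate for one step.*

Two applications of (3), together with (2), give

$$V_n+\frac\alpha2r_n^2\le V_{n-1}-\langle g_n,u_n-z\rangle+\langle\eta_n,x_n-z\rangle .$$

Since $g_n\in\lambda_nT^nu_n$, we have $\langle g_n-f_n,u_n-z_n\rangle\ge-\lambda_n\mathcal G_n(z_n,w_n)$. Also,

$$u_n-z_n=x_n-z-e_n-c_n,\qquad|\langle g_n,c_n\rangle|\le Mr_n\|c_n\|\le\frac\alpha4r_n^2+\frac{M^2}\alpha\|c_n\|^2 .$$

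Hence

$$V_n+\frac\alpha4r_n^2\le V_{n-1}+\langle\eta_n-f_n,x_n-z\rangle+\sigma_n, \tag{5}$$

where

$$\sigma_n=\lambda_n\mathcal G_n(z_n,w_n)+\|f_n\|(\|e_n\|+\|c_n\|)+\frac{M^2}\alpha\|c_n\|^2 .$$

The sequence $(\sigma_n)$ is summable, by (ii), (iv) and Corollary 5 (i).

$\boxed2$ *An estimate for several steps.*

For $N\le N'$, define $X=X_{N,N'}\ge1$ by

$$X^2=1+\max_{N\le n\le N'}\|x_n-z\|^2+\sum_{n=N}^{N'}r_n^2 .$$

Below, $C$ denotes constants independent of $N$ and $N'$. Let $C_0=1+2\|e\|_{\ell^2}$ and

$$d_j=\frac{r_j+\|e_j\|+\|e_{j-1}\|}{C_0X},\qquad N<j\le N',$$

so that $\sum d_j^2\le1$. For $N\le m<n\le N'$, write $\Sigma=\sum_{j=m+1}^nd_j$. From

$$(u_j+te_j)-(u_{j-1}+te_{j-1})=(u_j-x_{j-1})+te_j+(1-t)e_{j-1}$$

we obtain

$$\|(u_n+te_n)-(u_m+te_m)\|\le C_0X\Sigma,\qquad0\le t\le1 . \tag{6}$$

Taking $t=1$ and applying Corollary 5 (ii) with order $1$, we get

$$\Big|\sum_{n=N}^{N'}\langle f_n,x_n-z\rangle\Big|\le CX\theta^1_N(f).$$

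We claim that also

$$\Big|\sum_{n=N}^{N'}\langle\eta_n,x_n-z\rangle\Big|\le CX^2\theta_N^\gamma(e). \tag{7}$$

For $\gamma=0$, this follows from $\|\eta_n\|\le M\|e_n\|$. For $\gamma>0$, put

$$Q_n=\int_0^1\nabla^2h(u_n+te_n)\,dt,\qquad y_n=Q_n(x_n-z).$$

The operator $Q_n$ is self-adjoint, $\|Q_n\|\le M$ and $\eta_n=Q_ne_n$. Thus $\langle\eta_n,x_n-z\rangle=\langle e_n,y_n\rangle$ and $\|y_n\|\le MX$. By (6),

$$\|y_n-y_m\|\le M\min(2X,C_0X\Sigma)+L(C_0X\Sigma)^\gamma X\le CX^2\Sigma^\gamma .$$

Corollary 5 (ii) gives (7).

Now sum (5) from $N$ to $n$, and note that $X_{N,n}\le X_{N,N'}$ for $n\le N'$. By Proposition 4, there are numbers $\vartheta_N\to0$, independent of $N'$, such that

$$V_n+\frac\alpha4\sum_{j=N}^nr_j^2\le V_{N-1}+\vartheta_NX_{N,N'}^2,\qquad N\le n\le N'. \tag{8}$$

$\boxed3$ *The sequence $(x_n)$ is bounded, $\sum r_n^2<+\infty$, and $(V_n)$ converges.*

By (2) and (8),

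$$\frac\alpha4(X_{N,N'}^2-1)\le2V_{N-1}+2\vartheta_NX_{N,N'}^2 .$$

Choose $N_0$ with $\vartheta_{N_0}\le\alpha/16$. Then $X_{N_0,N'}^2\le\bar X^2:=2+16V_{N_0-1}/\alpha$ for all $N'\ge N_0$. This proves the first two assertions. Since $\|x_n-x_{n-1}\|\le r_n+\|e_n\|$, it also proves the last assertion of the theorem.

For $N\ge N_0$, (8) now gives $\limsup_nV_n\le V_{N-1}+\vartheta_N\bar X^2$. Hence $\limsup V_n\le\liminf V_n$.

The two remaining parts follow the proof of [3, Theorem 16].

$\boxed4$ *Every weak cluster point $x^*$ of $(x_n)$ solves* (P).

Let $v\in Tx$. By (iii), there are $v'_n\in T^nx'_n$ with $x_n'\to x$ and $v_n'\to v$. Monotonicity gives

$$\langle g_n/\lambda_n-v_n',u_n-x_n'\rangle\ge0 .$$

We have $g_n/\lambda_n\to0$ and $u_n-x_n\to0$. Passing to the limit along a subsequence, we find $\langle v,x-x^*\rangle\ge0$. Since $T$ is maximal, $0\in Tx^*$.

$\boxed5$ *There is only one weak cluster point.*

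Let $z$ and $z'$ be two such points. Both solve (P), so $D_h(z,x_n)-D_h(z',x_n)$ converges by $\boxed3$. Hence $\langle\nabla h(x_n),z-z'\rangle$ converges. Weak continuity of $\nabla h$ yields $\langle\nabla h(z)-\nabla h(z'),z-z'\rangle=0$, so $z=z'$. □

**Remark 8.** The case $\gamma=0$ contains [3, Theorem 19]. Indeed, assume (i) and (1). For $v\in Tx$, put

$$x_n'=J^{T^n}_{\underline\lambda}(x+\underline\lambda v),\qquad v_n'=v+(x-x_n')/\underline\lambda\in T^nx_n' .$$

Then $\|x_n'-x\|\le\delta_{\underline\lambda,\rho}(T^n,T)$ with $\rho=\|x+\underline\lambda v\|$. This gives (iii). Taking $(x,v)=(z,0)$ gives (iv).

The new assumptions are strictly weaker. For $S=H$, the operators $T^n=T(\cdot-c_n)$ satisfy (iii) and (iv) whenever $\sum\|c_n\|^2<+\infty$, however large the $\lambda_n$ are. If $T$ is the normal cone of $\{0\}$, condition (1) requires $\sum\lambda_n\|c_n\|<+\infty$.

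**Remark 9.** In [6], the error is placed in the inclusion:

$$\nabla h(x_{n-1})+\eta_n\in\nabla h(x_n)+\lambda_nTx_n .$$

This is (PPRh) with $e_n=0$ and $T^n=T-\eta_n/\lambda_n$. For the kernels of our Convention, Theorem 7 allows every $(\eta_n)\in\mathcal E_1$, with no assumption on the Hessian. The next section shows that errors added to the iterate behave differently.

## 4. Necessity of the condition on the errors

Let $V=L^2(]-1,1[;\mathbb C)$, regarded as a real Hilbert space, and let $(Av)(\omega)=i\omega v(\omega)$. The operator $A$ is skew-adjoint and has norm $1$. We extend it to $\mathcal X=\mathbb R\times V$ by $A(s,v)=(0,Av)$.

For a function $\phi$ of class $C^2$, let $\|\phi\|_\gamma$ be the sum of the suprema of $|\phi|$, $\|D\phi\|$ and $\|D^2\phi\|$. When $\gamma>0$, we add the $\gamma$-Hölder constant of $D^2\phi$.

**Lemma 10.** *Let $(e_n)\notin\mathcal E_\gamma$ be a sequence in a Hilbert space $H_0$. Let $0<\varepsilon\le1$, $R\ge1$ and $N_0\in\mathbb N^*$. There exist integers $N'>N\ge N_0$, positive numbers $\mu_{N+1},\dots,\mu_{N'}$, points $\xi_N,\dots,\xi_{N'}\in\mathcal X$ and a $C^\infty$ function $\phi(w,\xi)$ on $H_0\times\mathcal X$ such that*

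(a) $\phi(0,\cdot)=0$ *and* $\|\phi\|_\gamma\le\varepsilon/N$;

(b) $(I+\mu_{n+1}A)\xi_{n+1}=\xi_n+\nabla_\xi\phi(e_n,\xi_n)$ *for* $N\le n<N'$;

(c) $\|\xi_N\|\le\varepsilon$ *and* $\|\xi_{N'}\|>R$;

(d) $\phi=\phi\circ P$ *for an orthogonal projection $P$ of finite rank.*

The complete proof is in the appendix; its idea is as follows. Write $\xi=(s,v)$. The component $v$ travels along a helix and serves as a clock. A test sequence $(y_n)$, supplied by Proposition 4, is stored in the mixed second derivatives of $\phi$. The numbers $\mu_n$ move the clock so that step $n$ adds a fixed multiple of $\langle e_n,y_n\rangle$ to $s$. The clock stays near the helix because $\sum d_j^2$ is small.

**Theorem 11.** *Let $(e_n)\notin\mathcal E_\gamma$ lie in a closed subspace of $H$ of infinite codimension. Then there exist*

- *a kernel $h$ of order $\gamma$ and of class $C^2$ on $S=H$, with $\alpha=3/4$ and $M=5/4$,*
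- *a maximal monotone operator $T$ with linear graph, so that $0\in T0$,*
- *parameters $\lambda_n\ge1$ and a point $x_0\in H$,*

*such that the sequence generated by* (PPRh) *with $T^n=T$ is unbounded.*

*Proof.* Choose a separable infinite-dimensional closed subspace orthogonal to all the $e_n$, and identify it with a Hilbert sum of copies $\mathcal X_k$ of $\mathcal X$, $k\ge1$. Let $H_0$ be its orthogonal complement. Points of $H$ are written $(w,\xi)$, with $w\in H_0$ and $\xi=(\xi^k)_k$. Put $e_0=0$.

$\boxed1$ *The parameters.*

Set $N_0'=0$. At stage $k$, apply Lemma 10 with $\varepsilon_k=2^{-k-2}$, $R=k$ and the lower bound $N_{k-1}'+1$. We obtain $N_k<N_k'$, a function $\phi_k$, numbers $\mu_n$ and points $\xi^k_n$.

Put $\lambda_n=1$ for $N_{k-1}'<n\le N_k$. Choose $\omega_k\in\,]0,1]$ so small that

$$\prod_{n\le N_k}(1+\lambda_n\omega_k)\le2,\qquad\omega_k\le\min_{N_k<n\le N_k'}\mu_n .$$

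Then put $\lambda_n=\mu_n/\omega_k\ge1$ for $N_k<n\le N_k'$. By (b), the relation

$$(I+\lambda_{n+1}\omega_kA)\xi^k_{n+1}=\xi_n^k+\nabla_\xi\phi_k(e_n,\xi_n^k) \tag{9}$$

holds for $N_k\le n<N_k'$.

$\boxed2$ *The starting point.*

Since $\|D^2\phi_k\|\le\varepsilon_k<1$, the contraction principle allows us to solve (9) backwards for $n=N_k-1,\dots,0$. The solutions satisfy

$$\|\xi^k_n\|\le(1+\lambda_{n+1}\omega_k)\|\xi^k_{n+1}\|+\varepsilon_k/N_k .$$

Hence $\|\xi_0^k\|\le4\varepsilon_k$, and $x_0=(0,(\xi_0^k)_k)$ belongs to $H$.

$\boxed3$ *The kernel and the operator.*

Define

$$h(w,\xi)=\frac12\big(\|w\|^2+\|\xi\|^2\big)+\sum_k\phi_k(w,\xi^k).$$

Since $\sum\|\phi_k\|_\gamma\le1/4$, the function $h$ is of class $C^2$ and $\frac34I\le\nabla^2h\le\frac54I$. Its Hessian is $\gamma$-Hölder continuous if $\gamma>0$. By (d), $\nabla h-I$ is a uniform limit of maps that are continuous from the weak topology to the norm topology. So $\nabla h$ is weakly continuous, and $h$ is a kernel of order $\gamma$.

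Let

$$T(0,\xi)=H_0\times\{(\omega_kA\xi^k)_k\},\qquad T(w,\xi)=\emptyset\quad\text{for }w\ne0 .$$

This is the product of the normal cone of $\{0\}\subset H_0$ and a bounded skew-adjoint operator. It is therefore maximal monotone, with linear graph.

$\boxed4$ *The iterates.*

Rule (PPRh) forces $u_n=(0,\xi_n)$, and so $x_n=(e_n,\xi_n)$. By (a), $\nabla_\xi h(0,\xi)=\xi$. The rule thus reduces to the recursions (9), one for each $k$, which determine the iterates uniquely. Their solutions coincide up to time $N_k'$ with the points constructed above. By (c), $\|x_{N_k'}\|>k$ for every $k$. □

Theorems 7 and 11 together give the following characterization.

**Corollary 12.** *Let $0\le\gamma\le1$, and let $(e_n)$ lie in a closed subspace of $H$ of infinite codimension. The following assertions are equivalent:*

(a) $(e_n)\in\mathcal E_\gamma$;

(b) *every sequence generated by* (PPRh) *with these errors converges weakly, whenever the kernel is of order $\gamma$,* (P) *is solvable and assumptions* (i), (iii), (iv) *of Theorem 7 hold;*

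(c) *the same is true with the restrictions $S=H$, $T^n=T$ and $\lambda_n\ge1$.*

**Remark 13.** For $\gamma=0$, the data of Theorem 11 satisfy every assumption of [3, Theorem 19] except the summability of the errors. So additional regularity of the kernel is really needed to relax that assumption.

The kernel, the operator and the parameters in Theorem 11 depend on the errors. The theorem does not describe the errors admissible for one prescribed kernel or one prescribed sequence $(\lambda_n)$, and it does not apply when $H$ has finite dimension.

## A. Appendix

**Lemma 14.** *Let $Y:\mathbb R\to H_0$ be continuous, with $\|Y\|\le1$. If $\gamma>0$, suppose also that $\|Y(t)-Y(t')\|\le3|t-t'|^\gamma$. For every $\eta>0$, there is a $C^\infty$ function $F$ on $H_0\times\mathbb R$ such that*

(i) $F(0,t)=0$ *and* $|\partial_tF(w,t)|\le\|w\|$;

(ii) $\partial_tF(w,t)=\langle Y(t),w\rangle$ *if $Y$ is constant on* $[t-\|w\|-\eta,\ t+\|w\|+\eta]$;

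(iii) *the supremum of $\|D^2F\|$ and, if $\gamma>0$, the $\gamma$-Hölder constant of $D^2F$ are bounded by an absolute constant.*

*Proof.* Fix an even smooth function $\kappa_0\ge0$, supported in $[-1,1]$, with integral $1$. Let $\Psi(t)=\int_0^tY$ and $r(w)=(\|w\|^2+\eta^2)^{1/2}$. Define

$$G(r,t)=\int\kappa_0(\sigma)\Psi(t+\sigma r)\,d\sigma,\qquad\tilde G(w,t)=G(r(w),t),\qquad F(w,t)=\langle\tilde G(w,t),w\rangle .$$

These functions are smooth for $r>0$. For a smooth function $\kappa$ supported in $[-1,1]$, write

$$I_\kappa(r,t)=\int\kappa(\sigma)Y(t+\sigma r)\,d\sigma .$$

Then $\partial_tG=I_{\kappa_0}$, which gives (i) and (ii). Also,

$$\partial_rG=I_{\sigma\kappa_0},\qquad\partial_tI_\kappa=-r^{-1}I_{\kappa'},\qquad\partial_rI_\kappa=-r^{-1}I_{(\sigma\kappa)'} .$$

We first estimate $F$ for an arbitrary bounded continuous $Y$. Let $m_0=\sup\|Y\|$, and let $m_1\le+\infty$ be the Lipschitz constant of $Y$. We always have $\|I_\kappa\|\le C_\kappa m_0$. If $\int\kappa=0$, we also have $\|I_\kappa\|\le C_\kappa rm_1$. The functions $\sigma\kappa_0$, $\kappa'$ and $(\sigma\kappa)'$ have integral zero. Therefore

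$$\|DG\|\le Cm_0,\qquad\|\partial_rG\|\le Crm_1,\qquad\|D^2G\|\le C\min(m_0/r,m_1),\qquad\|D^3G\|\le Cm_1/r .$$

Since $\|D^kr\|\le Cr^{1-k}$ for $k=1,2,3$, the chain rule gives

$$\|D\tilde G\|\le Cm_0,\qquad\|D^2\tilde G\|\le C\min(m_0/r,m_1),\qquad\|D^3\tilde G\|\le Cm_1/r .$$

As $\|w\|\le r$, Leibniz's rule yields

$$\|D^2F\|\le Cm_0,\qquad\|D^3F\|\le Cm_1, \tag{10}$$

with $C$ absolute. This proves the first half of (iii).

Let $\gamma>0$, and take two points at distance $\delta>0$. Mollification at scale $\delta$ splits $Y$ into a bounded function with Lipschitz constant at most $C\delta^{\gamma-1}$ and a function bounded by $C\delta^\gamma$. Since $F$ depends linearly on $Y$, (10) shows that the values of $D^2F$ at the two points differ by at most $C\delta^\gamma$. □

**Lemma 15.** *Let $g\in V$ be a constant function of norm $\varepsilon\in\,]0,1]$. Put*

$$\Gamma(\tau)=e^{-\tau A}g,\qquad q(v)=\inf_\tau\|v-\Gamma(\tau)\| .$$

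*There are $\varrho\in\,]0,1]$, $K\ge1$ and a $C^\infty$ function $\Theta$ on $\Omega=\{q<\varrho\}$ such that $\Theta(g)=0$ and, for $v\in\Omega$,*

$$q(v)=\|v-\Gamma(\Theta(v))\|,\qquad\Theta(e^{-\tau A}v)=\Theta(v)+\tau,\qquad\nabla\Theta(v)=c(v)\Gamma'(\Theta(v)).$$

*Here $|c|$ and the derivatives of $\Theta$ of orders $1$, $2$ and $3$ are bounded by $K$ on $\Omega$.*

*Proof.* We have $\|\Gamma(\tau)-g\|^2=2\varepsilon^2(1-\sin\tau/\tau)$. This is bounded below by a positive multiple of $\min(\tau^2,1)$. So, for $v$ close to $g$, the infimum defining $q(v)$ is attained, and only at values of $\tau$ close to $0$.

Since $\|\Gamma\|$ is constant, these values solve $\langle v,\Gamma'(\tau)\rangle=0$. Moreover, $\langle g,\Gamma''(0)\rangle=-\|Ag\|^2\ne0$. By the implicit function theorem, on a small ball $B(g,\varrho)$ the minimizer $\Theta(v)$ is unique and smooth, and

$$\nabla\Theta(v)=-\frac{\Gamma'(\Theta(v))}{\langle v,\Gamma''(\Theta(v))\rangle}.$$

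After reducing $\varrho$, the required bounds hold on this ball by continuity at $g$.

The isometries $e^{-\tau A}$ shift the parameter of $\Gamma$, and $\Omega$ is the union of the images of the ball under them. All the assertions therefore extend to $\Omega$. □

*Proof of Lemma 10.* It suffices to obtain (a), (b) and (c). Indeed, let $P_0$ be the orthogonal projection of $H_0$ onto the span of $e_N,\dots,e_{N'}$. Let $P_1$ be the orthogonal projection of $\mathcal X$ onto the span of the vectors $\xi_n$ and $\nabla_\xi\phi(e_n,\xi_n)$, $N\le n\le N'$. Replacing $\phi$ by $\phi(P_0w,P_1\xi)$ preserves (a), (b), (c) and gives (d).

Fix a smooth function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $]-2,2[$.

$\boxed1$ *The case $\sum\|e_n\|^2=+\infty$.*

Take $N=N_0$, $\xi_N=0$, $\mu_n=1$ and

$$\phi(w,s,v)=\beta\,s\,\chi\Big(\frac s{2R}\Big)\frac{\|w\|^2}{1+\|w\|^2},$$

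with $\beta>0$ small enough for (a). As long as $|s_n|\le R$, (b) gives

$$s_{n+1}=s_n+\beta\frac{\|e_n\|^2}{1+\|e_n\|^2}.$$

The sum of these increments diverges, so (c) holds for some $N'$.

From now on, we assume $\sum\|e_n\|^2<+\infty$.

$\boxed2$ *The form of $\phi$.*

Take $g$, $\varrho$, $K$ and $\Theta$ from Lemma 15. For a function $F$ as in Lemma 14, put $\tilde F(w,s,\tau)=F(w,s+\tau)-F(w,\tau)$ and

$$\phi(w,s,v)=\beta\,\chi(\|w\|^2)\,\chi\Big(\frac s{2R}\Big)\chi\Big(\frac{4q(v)^2}{\varrho^2}\Big)\tilde F(w,s,\Theta(v)) \tag{11}$$

for $v\in\Omega$. Put $\phi=0$ elsewhere. This function is smooth and vanishes for $w=0$. We claim that

$$\|\phi\|_\gamma\le C_1\beta, \tag{12}$$

where $C_1$ does not depend on $Y$ or $\eta$.

On the convex set $\{\|w\|<2,\ |s|<5R,\ \tau\in\mathbb R\}$, Lemma 14 gives

$$|\tilde F|\le|s|\,\|w\|,\qquad|\partial_s\tilde F|+|\partial_\tau\tilde F|\le3\|w\|,\qquad\|\nabla_w\tilde F\|\le C|s| .$$

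It also bounds $D^2\tilde F$ and, if $\gamma>0$, its Hölder constant. The derivatives of orders $1$ to $3$ of $\Theta$, and of $q^2=\|v-\Gamma(\Theta(v))\|^2$, are bounded on $\Omega$.

Every ball of radius $\varrho/4$ centred on the support of $\phi$ lies in $\{\|w\|<2,\ |s|<5R,\ v\in\Omega\}$. On such balls, the chain rule and Leibniz's rule bound $\phi$, its first two derivatives and the Hölder constant of the second. For points at distance at least $\varrho/4$, the Hölder estimate follows from the bound on $D^2\phi$. This proves (12).

$\boxed3$ *The choice of $N$, $\beta$ and $Y$.*

Let $\nu=\varrho/(100K)$. Choose $N\ge N_0$ with $\sum_{n\ge N}\|e_n\|^2\le\nu^2$, and then put

$$\beta=\min\Big(\frac1{3K^2},\frac\varepsilon{C_1N}\Big).$$

By (12), assertion (a) holds.

By Proposition 4, $\theta^\gamma_N(e)=+\infty$. Multiply a suitable test sequence by $\nu^\gamma$, and its numbers $d_j$ by $\nu$. We obtain a sequence $(y_n)$, supported in some interval $N\le n<N''$, with

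$$\|y_n\|\le1,\qquad\sum_jd_j^2\le\nu^2,\qquad\beta\sum_n\langle e_n,y_n\rangle>R . \tag{13}$$

If $\gamma>0$, it satisfies $\|y_n-y_m\|\le(\sum_{j=m+1}^nd_j)^\gamma$. If $\gamma=0$, we take $d_j=0$.

Let $\eta=\nu/\sqrt{N''-N+1}$ and $l_n=\|e_n\|+\eta$ for $N\le n\le N''$. Define

$$t_N=0,\qquad t_{n+1}-t_n=\Delta_n:=d_{n+1}+2(l_n+l_{n+1}),\qquad N\le n<N''.$$

Then

$$\Delta_n>0,\qquad\Delta_n\ge2\|e_n\|,\qquad\sum_n\Delta_n^2\le81\nu^2 . \tag{14}$$

Let $Y=y_n$ on $[t_n-l_n,t_n+l_n]$. Extend $Y$ affinely across the gaps, and by constants on the two remaining half-lines. The distance between the intervals with indices $m<n$ is at least $\sum_{j=m+1}^nd_j$. So, for $\gamma>0$, $Y$ has Hölder constant at most $1$ on their union. The same bound holds on each gap. Splitting an arbitrary interval into at most three pieces gives the constant $3$ on $\mathbb R$.

We apply Lemma 14 to this $Y$ and this $\eta$, and define $\phi$ by (11).

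$\boxed4$ *The trajectory.*

Start from $\xi_N=(s_N,v_N)=(0,g)$. We construct $\xi_n=(s_n,v_n)$ satisfying (b) and

$$s_n=\beta\sum_{j=N}^{n-1}\langle e_j,y_j\rangle,\qquad s_n+\Theta(v_n)=t_n,\qquad q(v_n)\le10\sum_{j=N}^{n-1}\Delta_j^2 . \tag{15}$$

By (14), the last bound is always at most $\varrho/4$.

Assume that (15) holds for some $n<N''$ and that $|s_n|\le R$. The three cutoff factors in (11) equal $1$ near $(e_n,s_n,v_n)$. Put $\tau_n=\Theta(v_n)$. By Lemmas 14 and 15,

$$\xi_n+\nabla_\xi\phi(e_n,\xi_n)=(s_{n+1},v'),$$

where

$$s_{n+1}=s_n+\beta\langle e_n,y_n\rangle,\qquad v'=v_n+\vartheta\,\Gamma'(\tau_n),\qquad|\vartheta|\le2\beta K\|e_n\|\le\|e_n\| .$$

Since $\|\Gamma''\|\le1$, Taylor's formula gives

$$q(v')\le\|v'-\Gamma(\tau_n+\vartheta)\|\le q(v_n)+\Delta_n^2 .$$

Since $\|\Gamma'\|\le1$ and $\|e_n\|\le\nu$, the segment $[v_n,v']$ lies in $\Omega$. Hence

$$|s_{n+1}-s_n|+|\Theta(v')-\tau_n|\le\beta(1+2K^2)\|e_n\|\le\Delta_n/2 .$$

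Consequently,

$$\Delta':=t_{n+1}-s_{n+1}-\Theta(v')\in[\Delta_n/2,\ 3\Delta_n/2].$$

For $0\le\mu\le3\Delta_n$, let $v(\mu)=(I+\mu A)^{-1}v'$. We have $\|v'\|\le2$, and $|(1+ix)^{-1}-e^{-ix}|\le x^2/2$ for real $x$. Thus $\|v(\mu)-e^{-\mu A}v'\|\le\mu^2$. On the whole segment joining these two points,

$$q\le q(v')+\mu^2\le q(v_n)+10\Delta_n^2\le\varrho/4 .$$

Lemma 15 and the bound $K\mu\le27K\nu\le1/2$ now give

$$|\Theta(v(\mu))-\Theta(v')-\mu|\le K\mu^2\le\mu/2 .$$

The continuous function $\mu\mapsto\Theta(v(\mu))-\Theta(v')$ vanishes at $0$ and is at least $3\Delta_n/2$ at $3\Delta_n$. It therefore takes the value $\Delta'$ at some $\mu_{n+1}\in\,]0,3\Delta_n]$. With $v_{n+1}=v(\mu_{n+1})$, we obtain (b), and (15) at the index $n+1$.

By (13) and (15), we cannot have $|s_n|\le R$ for all $n\le N''$. Let $N'$ be the first index with $|s_{N'}|>R$. Since $\|\xi_N\|=\varepsilon$, assertion (c) holds. □

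## REFERENCES

[1] H. Attouch, A. Cabot, M.-O. Czarnecki. Asymptotic behavior of nonautonomous monotone and subgradient evolution equations. *Trans. Amer. Math. Soc.* **370** (2018), 755–790.

[2] H. H. Bauschke, J. M. Borwein, P. L. Combettes. Bregman monotone optimization algorithms. *SIAM J. Control Optim.* **42** (2003), 596–636.

[3] M. Brohe, P. Tossings. Perturbed proximal point algorithm with nonquadratic kernel. *Serdica Math. J.* **26** (2000), 177–206.

[4] M. N. Bùi, P. L. Combettes. Bregman forward-backward operator splitting. *Set-Valued Var. Anal.* **29** (2021), 583–603.

[5] J. Eckstein. Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Math. Oper. Res.* **18** (1993), 202–226.

[6] J. Eckstein. Approximate iterations in Bregman-function-based proximal algorithms. *Math. Program.* **83** (1998), 113–123.

[7] P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Anal.* **5** (1996), 403–415.

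[8] G. H. Hardy, J. E. Littlewood. A maximal theorem with function-theoretic applications. *Acta Math.* **54** (1930), 81–116.

[9] B. K. Le, B. S. Mordukhovich, M. A. Théra. Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. Preprint, arXiv:2606.01536, 2026.

[10] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* **14** (1976), 877–898.

[11] M. V. Solodov, B. F. Svaiter. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. *Math. Oper. Res.* **25** (2000), 214–230.

[12] E. M. Stein. Singular Integrals and Differentiability Properties of Functions. Princeton Univ. Press, Princeton, 1970.

[13] S. U. Stich, S. P. Karimireddy. The error-feedback framework: better rates for SGD with delayed gradients and compressed updates. *J. Mach. Learn. Res.* **21** (2020), paper 237.

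[14] P. Tossings. The perturbed proximal point algorithm and some of its applications. *Appl. Math. Optim.* **29** (1994), 125–159.

[15] I.-J. Wang, E. K. P. Chong, S. R. Kulkarni. Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Adv. Appl. Probab.* **28** (1996), 784–801.

[16] L. Yang, K.-C. Toh. Bregman proximal point algorithm revisited: a new inexact version and its inertial variant. *SIAM J. Optim.* **32** (2022), 1523–1554.

[17] A. J. Zaslavski. Convergence of a proximal point method in the presence of computational errors in Hilbert spaces. *SIAM J. Optim.* **20** (2010), 2413–2421.
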